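# Recovering the Centralized Posterior of a Diffusive Target with One Exchange per Sample on Dynamic Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sensing agents on a time-varying, balanced network that exchange one function of the state per sample. The sensor noise stays fixed as the time step $\Delta$ decreases. We give a logarithmic pooling rule under which every agent's posterior converges to the centralized Bayesian posterior. For nonlinear targets of diffusion type and smooth, possibly non-Gaussian sensors, the expected $L_1$ error on a finite horizon is $O(\Delta^{1/4})$, under an information bound that holds when the transition density is polynomially bounded in $1/\Delta$. No observability, mixing, filter stability or unimodality is assumed. The constant is polynomial in the horizon and in the network and model parameters. A Brownian example shows that no algorithm with one exchange per sample can improve the exponent $1/4$. The Distributed Bayesian Filtering algorithm of Bandyopadhyay and Chung attains this rate when its consensus weights have bounded total variation in time. When the weights switch persistently, it miscounts measurements, and its error stays bounded away from zero even for a constant Gaussian target.

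## 1 Introduction

Agents that track a common target over a sparse, changing network would ideally each hold the posterior that a fusion center would compute from all their measurements. The whole posterior matters when the sensors leave the target ambiguous, as range sensors do. This paper shows that, for a broad class of nonlinear models, one exchange per sample recovers this posterior as the sampling rate grows.

Existing comparisons with the centralized filter fall into three groups. The first concerns linear models. There the Kalman error covariance is recovered as the consensus gain or the number of consensus loops grows (Battilotti et al., 2020; Qian et al., 2021).

The second concerns finitely many hypotheses. Kayaalp et al. (2022) bound the divergence from the centralized belief for geometrically ergodic chains, and note that their bound is generally not small. For a fixed hypothesis, Carpentiero et al. (2026) quantify the loss that propagation delays impose on every algorithm.

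The third concerns general distributions on continuous state spaces, combined by the Logarithmic Opinion Pool (LogOP). Likelihood consensus (Hlinka et al., 2012) reproduces the centralized update, but needs many loops per sample. Bandyopadhyay and Chung (2018) asked whether the centralized posterior can be approached with a single exchange per sample on a periodically connected network. They proposed the Distributed Bayesian Filtering (DBF) algorithm. Their simulations on a fixed network show its error approaching the centralized error as $\Delta\to0$.

Their theorem leaves the question open for two reasons. It compares likelihood functions, and gives no control of the errors that accumulate in the posterior. It also needs the ratio of consecutive likelihoods to approach one with $\Delta$. Independent sensor noise prevents this: for $y_k=x_k+v_k$ with standard Gaussian $v_k$, the logarithm of the ratio is $(y_k-y_{k-1})x$ plus a constant. Thus every update carries an error of order one, there are $1/\Delta$ updates per unit time, and the posterior to be matched sharpens as $\Delta$ decreases.

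In this paper, we answer the question for the targets, sensors and networks of Assumptions 1–3.

- A rearrangement of the DBF algorithm recovers the centralized posterior on finite horizons, with expected $L_1$ error $O(\Delta^{1/4})$ under a mild information bound (Theorem 5). This follows from a result for all pooling rules that quickly count each measurement once (Theorem 4).
- The exponent $1/4$ is optimal in the worst case, even with unlimited message size (Theorem 7).
- The DBF algorithm itself has this rate under bounded switching. It fails to converge for a constant Gaussian target under persistent switching, including every nonconstant periodic schedule (Theorem 8).

To our knowledge, this is the first convergence theorem for the posterior of a single-exchange nonlinear filter that assumes neither mixing nor observability. The error in the log-likelihood of the whole trajectory does not vanish. We show that one part of it is determined by the data and cancels on normalization. The other part cannot be detected through any quantity that carries little information about the trajectory.

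Several ingredients are known. The consensus recursion is running consensus (Braca et al., 2008), or log-linear learning (Nedić et al., 2017). Its increments form a variant of dynamic average consensus (see Kia et al., 2019). Our summation by parts is a discrete form of the transformation of Clark (1978), and Lemma 3 adapts pre-averaging (Jacod et al., 2009). We borrow the swapping of samples with independent copies, and an information inequality, from learning theory (Steinke and Zakynthinou, 2020; Xu and Raginsky, 2017). The principle that few bits cannot reveal weak correlations appears in Hadar et al. (2019).

Section 2 states the model and the problem. Section 3 proves the general convergence theorem. Section 4 presents the algorithm, the lower bound and the analysis of the DBF algorithm. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. A random vector $U$ is *$K$-sub-Gaussian* if $\mathbb E e^{\lambda\cdot U}\le e^{K|\lambda|^2/2}$ for all $\lambda$. Such a vector is centered. The distance $D_{L_1}\in[0,2]$ is twice the total variation distance, $D_{\rm KL}$ is the Kullback–Leibler divergence, and $I$ is mutual information. All random elements take values in standard Borel spaces, and all $\sigma$-fields are generated by such elements.

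### 2.1 Target Dynamics and Measurement Models

The state $x_k\in\mathbb R^{n_x}$ at time $k\Delta$, with $0<\Delta\le1$, is a Markov chain with known law relative to a filtration $(\mathcal F_k)_{k\ge0}$. Agent $j\in\{1,\dots,N\}$ senses
$$\theta_k^j=h_k^j(x_k)\in\Theta^j,$$
where $\Theta^j\subset\mathbb R^{d_j}$ is closed and convex with nonempty interior. Given $\mathcal F_\infty$, the measurements $y_k^j$, $k\ge1$, are independent with positive densities $g^j(\cdot\,|\theta_k^j)$. An agent without a sensor has $d_j=0$.

Let $\ell^j(y,\theta)=\log g^j(y|\theta)$. Symbols without a superscript refer to the whole network: $\theta_k\in\Theta\subset\mathbb R^d$ and $y_k$ are stacked, $g=\prod_jg^j$, and $\ell=\sum_j\ell^j$.

**Assumption 1.** Up to the horizon $T$, the increments are $\delta_k:=\theta_k-\theta_{k-1}=\Delta\beta_k+\mu_k$ with $\beta_k,\mu_k$ adapted, and for all $p\ge2$:

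(i) $\|\beta_k\|_p\le K\sqrt p$;

(ii) $\mu_k$ is $K\Delta$-sub-Gaussian given $\mathcal F_{k-1}$;

(iii) $a_k:=\Delta^{-1}\mathbb E[\mu_k\mu_k^T|\mathcal F_{k-1}]$ satisfies $\|a_k-a_l\|_p\le K\sqrt{p|k-l|\Delta}$.

**Remark 1.** Consider samples of $dx=f(x)\,dt+\sigma(x)\,dB$. Let $f$ be Lipschitz, let $\sigma$ be bounded and Lipschitz (possibly degenerate), and let $x_0$ have Gaussian tails. Let $h$ be a fixed $C^2$ map with bounded first and second derivatives. Then Assumption 1 holds with $K$ independent of $\Delta$.

Indeed, Itô's formula gives $\mu_k=\int\nabla h\,\sigma\,dB$ with bounded integrand, and a drift of linear growth. The standard bounds $\|x(t)\|_p\lesssim\sqrt p$ and $\|x(t)-x(s)\|_p\lesssim\sqrt{p|t-s|}$ give (i) and (iii), because $\nabla h\,\sigma$ is bounded and Lipschitz. The same argument covers the Euler scheme.

**Assumption 2.** Each $\ell^j(y,\cdot)$ is $C^3$ on $\Theta^j$, with second and third derivatives bounded by $K$ uniformly in $y$. There is a statistic $t^j$ such that, for every $\theta\in\Theta^j$ and $y\sim g^j(\cdot|\theta)$, both $\nabla\ell^j(y,\theta)$ and $t^j(y)-\theta$ are $K$-sub-Gaussian.

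**Remark 2.** This covers:

- centered additive Gaussian noise, and finite Gaussian mixtures with a common covariance;
- sensors with finitely many outputs whose probabilities are bounded below;
- additive Student noise on a bounded scalar signal, with $t(y)=\arctan y$ and $\theta=\mathbb E\,t(y)$.

The map from $x_k$ to $\theta_k$ need not be injective.

### 2.2 Bayesian Filtering Algorithm

Fix $n$ and let $Y=(y_1,\dots,y_n)$. The local likelihood functions are $\mathcal L_k^j(x)=g^j(y_k^j|h_k^j(x))$.

Given positive functions $\mathcal T_k$ computed from the data, a Bayesian filter starts from the law $\mathcal W_0$ of $x_0$. It propagates $\mathcal W_{k-1}$ through the dynamics to a prior $\mathcal S_k$, and sets $\mathcal W_k\propto\mathcal T_k\mathcal S_k$. By induction, $\mathcal W_n$ is the law of $x_n$ under the following measure on $\mathcal F_n$, in which the data are held fixed:
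$$Q_n(d\omega)\propto\prod_{k=1}^n\mathcal T_k(x_k(\omega))\,\mathbb P(d\omega).\tag{1}$$
Normalization can be postponed to time $n$. If the total mass is infinite, we set $Q_n=\mathbb P$.

The centralized filter uses $\mathcal T_k=\prod_j\mathcal L_k^j$. Its output is $\mathcal W_n^C$, and its measure (1) is the conditional law $P_n=\mathbb P(\cdot\,|Y)$.

### 2.3 Problem Statement

Each agent knows $N$, the law of the target, its own sensor model and its own consensus weights. It sends one function of $x$ to its neighbors per time instant, without transmission error. We seek local posteriors $\mathcal W_n^i$ with
$$\mathbb E\,D_{L_1}(\mathcal W_n^i,\mathcal W_n^C)\to0\quad\text{as }\Delta\to0,\qquad\text{uniformly for }\sqrt\Delta\le n\Delta\le T.$$

More generally, for any $\mathcal F_n$-measurable $Z$, we compare its laws $Q_n^Z$ and $P_n^Z$ under $Q_n$ and $P_n$. The bounds depend on $Z$ only through
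$$J=I(Z;\mathcal F_{n-1}\,|\,\mathcal F_0).$$

**Remark 3.** If $Z$ takes $M$ values, then $J\le\log M$. If $Z=x_n$ and the transition density is at most $\bar p$, comparison with a standard Gaussian density gives
$$J\le\log\bar p+\tfrac12\mathbb E|x_n|^2+\tfrac{n_x}2\log2\pi .$$
So $J=O(\log(1/\Delta))$ when $\bar p$ is polynomial in $1/\Delta$ and the second moments are bounded. Our rate needs only $J=O(\Delta^{-1/2})$. Constant unknown parameters in the state need no transition density, since they are $\mathcal F_0$-measurable.

### 2.4 Communication Network Topology

At time $k$, agent $i$ gives a deterministic weight $A_k[i,j]$ to agent $j$. The weight is positive exactly when $j=i$ or $i$ hears $j$. We use the network hypothesis of Bandyopadhyay and Chung (2018).

**Assumption 3.** Every $A_k$ is doubly stochastic. The union of any $b$ consecutive graphs is strongly connected. The nonzero entries of any product of $b$ consecutive matrices are at least $\gamma>0$.

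Let $\Phi_{k,s}=A_k\cdots A_{s+1}$, $\Phi_{s,s}=\mathbf I$, $\Pi=\mathbf 1\mathbf 1^T/N$, and $\tau_0=2bN^2/\gamma^2$.

## 3 Logarithmic Opinion Pool and Convergence

A fusion rule that is linear in the log-likelihoods, with deterministic coefficients, produces
$$\mathcal T_k\propto\prod_{s\le k}\prod_j(\mathcal L_s^j)^{\,w_{k,s}^j-w_{k-1,s}^j},\qquad w_{s-1,s}^j=0.\tag{2}$$
Here $w_{k,s}^j$ is the total exponent that the measurement $y_s^j$ has received by time $k$. The centralized filter has $w\equiv1$.

**Definition 1.** The rule (2) is *$\tau$-balanced* up to time $n$ if there are numbers $\bar w_s^j$ such that
$$|w_{k,s}^j-\bar w_s^j|\le\tau e^{-(k-s)/\tau}\quad(1\le s\le k\le n),\qquad\sum_{s\le n}\sum_j|\bar w_s^j-1|\le\tau .$$

In this section, $\Gamma=\max\{2,K,N,d,T,\tau\}$, $m=\lceil\Delta^{-1/2}\rceil$, and $m\le n\le T/\Delta$. The letter $c$ denotes absolute constants, and $C$ denotes powers $\Gamma^c$. Both may change from line to line. For a random quantity, $U=\mathcal O(z)$ means that $\|U\|_p\le(\Gamma p)^cz$ for every $p\ge2$.

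For $s\ge m$, let $\bar t_s=m^{-1}\sum_{r=s-m+1}^st(y_r)$, and let $\hat\theta_s$ be its projection onto $\Theta$. For $s<m$, put $\hat\theta_s=\hat\theta_m$. Finally, let
$$\rho_s=\sum_{k=s+1}^ne^{-(k-s)/(3\tau)}|\delta_k|.$$
The following three lemmas are proved in the Appendix.

**Lemma 1.** Under Assumption 3,
$$\|\Phi_{s+b,s}-\Pi\|^2\le1-\gamma^2/N^2,\qquad\|\Phi_{k,s}-\Pi\|\le2e^{-(k-s)/\tau_0}.$$

**Lemma 2.** Under Assumptions 1 and 2, the following hold.

(i) For $p\ge2$,
$$\|\theta_k-\theta_l\|_p\le C\sqrt{p|k-l|\Delta},\quad\|\rho_s\|_p\le C\sqrt{p\Delta},\quad\|\hat\theta_s-\theta_s\|_p\le C\sqrt p\,\Delta^{1/4}.$$

(ii) $\mathbb E\exp(\lambda\sum_s\rho_s^2)\le2e^{C\lambda}$ for $0\le\lambda\le1/(C\Delta)$.

(iii) $D_{\rm KL}(g(\cdot|\theta)\,\|\,g(\cdot|\theta'))\le K|\theta-\theta'|^2/2$. The Fisher information $\mathcal I(\theta)=\mathbb E_\theta[\nabla\ell\,\nabla\ell^T]$ equals $-\mathbb E_\theta\nabla^2\ell$. It is bounded by $C$ and is $C$-Lipschitz.

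**Lemma 3.** Let Assumptions 1 and 2 hold. For $1\le s<l\le k\le n$, let $\Psi_{s,k,l}:\Theta\to\mathbb R^{d\times d}$ be deterministic, with supremum norm and Lipschitz constant at most $Ce^{-(k-s)/\tau}$. Then there is a function $\hat V$ of $Y$ such that
$$\sum_{s<l\le k}\delta_k^T\Psi_{s,k,l}(\theta_s)\,\delta_l=\hat V+\mathcal O(\Delta^{1/4}).$$

**Theorem 4.** Let Assumptions 1 and 2 hold, let $\sqrt\Delta\le n\Delta\le T$, and let the rule (2) be $\tau$-balanced up to time $n$. Then every $\mathcal F_n$-measurable $Z$ satisfies
$$\mathbb E\,D_{L_1}(Q_n^Z,P_n^Z)\le\Gamma^c\big(\Delta^{1/4}+\sqrt{\Delta J}\big),$$
where $c$ is an absolute constant.

*Proof:* Since $D_{L_1}\le2$, we may assume $\Delta\le\Gamma^{-c_0}$ for a large absolute constant $c_0$. We use repeatedly that if $\|U\|_p\le pz$ for all $p\ge2$, then $\mathbb Ee^{|U|/(cz)}\le2$.

**Step 1.** We first decompose the density of $Q_n$ with respect to $P_n$. Put $\varepsilon_{k,s}^j=w_{k,s}^j-\bar w_s^j$ and $\ell_s^j(\theta)=\ell^j(y_s^j,\theta^j)$. Summation by parts gives
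$$\sum_{k=s}^n(w_{k,s}^j-w_{k-1,s}^j)\ell_s^j(\theta_k)=\bar w_s^j\ell_s^j(\theta_s)+\varepsilon_{n,s}^j\ell_s^j(\theta_n)-\sum_{k=s+1}^n\varepsilon_{k-1,s}^j\big[\ell_s^j(\theta_k)-\ell_s^j(\theta_{k-1})\big].$$
Up to a factor that depends only on $Y$, the density is therefore $\exp(\sum_sF_s(y_s)+B)$, where
$$F_s(y)=-\sum_j\sum_{k=s+1}^n\varepsilon_{k-1,s}^j\big[\ell^j(y^j,\theta_k^j)-\ell^j(y^j,\theta_{k-1}^j)\big],$$
$$B=\sum_{s,j}\Big(\varepsilon_{n,s}^j\big[\ell_s^j(\theta_n)-\ell_s^j(\hat\theta_n)\big]+(\bar w_s^j-1)\big[\ell_s^j(\theta_s)-\ell_s^j(\hat\theta_s)\big]\Big).$$
Define
$$V_s=\log\mathbb E[e^{F_s(y_s)}|\mathcal F_n],\qquad V=\sum_sV_s,\qquad f_s=e^{F_s-V_s}-1,$$
$$L=\prod_s(1+f_s(y_s)),\qquad r=V-\mathbb E[V|Y]+B,\qquad R=Le^r .$$
Then $\mathbb E[L|\mathcal F_n]=1$ and $dQ_n/dP_n=R/\mathbb E[R|Y]$. Steps 2 and 3 show that these quantities are finite.

The density of $Q_n^Z$ with respect to $P_n^Z$ is $\mathbb E[R|Z,Y]/\mathbb E[R|Y]$. Dropping the denominator changes it by $|\mathbb E[R|Y]-1|$ in $L_1(P_n^Z)$. Hence
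$$\mathbb E\,D_{L_1}(Q_n^Z,P_n^Z)\le2\,\mathbb E\big|\mathbb E[R|Z,Y]-1\big|\le2\,\mathbb E|R-L|+2\,\mathbb E\big|\mathbb E[L|Z,Y]-1\big|.\tag{3}$$

**Step 2.** We show that $r=\mathcal O(\Delta^{1/4})$. Let $S_s=\nabla\ell(y_s,\theta_s)$. The Hessian bound gives
$$|\ell_s^j(\theta_k)-\ell_s^j(\hat\theta_k)|\le\big(|S_s|+K|\theta_k-\theta_s|+K|\hat\theta_k-\theta_k|\big)|\hat\theta_k-\theta_k|.$$
The absolute values of the coefficients in $B$ sum to at most $C$. By Lemma 2(i),
$$\|B\|_p\le Cp\,\Delta^{1/4}.\tag{4}$$

Let $\xi_s$ have blocks $\xi_s^j=-\sum_{k=s+1}^n\varepsilon_{k-1,s}^j\delta_k^j$, so that $|\xi_s|\le C\rho_s$. Write each bracket in $F_s$ as an integral of $\nabla\ell^j$ along $[\theta_{k-1}^j,\theta_k^j]$, and expand the gradient at $\theta_s^j$. The segment lies within $\sum_{s<l\le k}|\delta_l|$ of this point. Splitting $e^{-(k-s)/\tau}$ into three equal factors gives
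$$|F_s(y_s)-\xi_s\cdot S_s|\le C\rho_s^2,\qquad|F_s(y_s)-\xi_s\cdot S_s-q_s|\le C\rho_s^3,\tag{5}$$
where
$$q_s=-\sum_j\sum_{k=s+1}^n\varepsilon_{k-1,s}^j(\delta_k^j)^T\,\nabla^2\ell^j(y_s^j,\theta_s^j)\Big(\sum_{s<l<k}\delta_l^j+\tfrac12\delta_k^j\Big).$$
Given $\mathcal F_n$, the score $S_s$ is $K$-sub-Gaussian. Therefore
$$|V_s|\le C\rho_s^2,\qquad\Big|V_s-\mathbb E[q_s|\mathcal F_n]-\tfrac12\xi_s^T\mathcal I(\theta_s)\xi_s\Big|\le C\rho_s^3.\tag{6}$$
For $\rho_s\le1/C$, the second bound follows by expanding the exponential and the logarithm. Otherwise it holds because each of the three terms is at most $C\rho_s^2$ in absolute value.

By Lemma 2(iii), $\sum_s(\mathbb E[q_s|\mathcal F_n]+\frac12\xi_s^T\mathcal I(\theta_s)\xi_s)$ has the form required in Lemma 3. Also $\sum_s\rho_s^3=\mathcal O(\sqrt\Delta)$. Thus $V-\hat V=\mathcal O(\Delta^{1/4})$. Since $\|V-\mathbb E[V|Y]\|_p\le2\|V-\hat V\|_p$, the claim follows from (4).

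We record one more consequence. By (5) and (6), $\|F_s(y_s)-V_s\|_p\le Cp\sqrt\Delta$. The inequality $|e^z-1-z|\le z^2e^{|z|}$ then gives
$$\|f_s(y_s)-\xi_s\cdot S_s\|_4\le C\Delta,\qquad\|f_s(y_s)\|_4\le C\sqrt\Delta.\tag{7}$$

**Step 3.** We bound $z:=\mathbb E|R-L|$. By (5) and (6),
$$\mathbb E[L^4|\mathcal F_n]\le\exp\Big(C\sum_s\rho_s^2\Big),\qquad|V|\le C\sum_s\rho_s^2 .$$
Lemma 2(ii), (4), and the inequalities of Hölder and Jensen give $\|L\|_4,\|e^r\|_4\le e^C$. Hence $U=L+R$ satisfies $\|U\|_2\le e^C$.

Choose $p=\max\{2,2\log\|U\|_2\}\le C$, with conjugate exponent $p'$. By interpolation,
$$\|U\|_{p'}\le\|U\|_1^{1-2/p}\|U\|_2^{2/p}\le e(2+z).$$
Since $|R-L|\le|r|U$, Step 2 gives $z\le\|r\|_p\|U\|_{p'}\le C\Delta^{1/4}(2+z)$. As $\Delta$ is small,
$$\mathbb E|R-L|\le C\Delta^{1/4}.\tag{8}$$

**Step 4.** The factor $L$ need not be close to one, since it has $n$ factors with fluctuations of size $\sqrt\Delta$. We control its conditional expectation by turning it into a bias on random signs.

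Given $\mathcal F_n$, draw $u_s,u_s'$ independently from $g(\cdot|\theta_s)$, independently over $s$. Draw independent fair signs $\sigma_s$. Set $(y_s,y_s')=(u_s,u_s')$ if $\sigma_s=1$, and swap the pair otherwise. This realizes the original law of $(\mathcal F_n,Y)$, together with a conditionally independent copy of $Y$.

Let $[\,\cdot\,]_1$ denote truncation to $[-1,1]$, and put
$$\alpha_s=[f_s(u_s)-f_s(u_s')]_1,\qquad M=\prod_s(1+\sigma_s\alpha_s).$$
Since $\sigma_s\alpha_s=[f_s(y_s)-f_s(y_s')]_1$, we have $\mathbb E[M|\mathcal F_n,Y]=\prod_s(1+\tilde f_s)$, where $\tilde f_s=\mathbb E[\sigma_s\alpha_s|\mathcal F_n,y_s]$. Without truncation, $\tilde f_s$ would equal $f_s(y_s)$.

Given $\mathcal F_n$, the factors of this product and of $L$ are nonnegative, have mean one, and are independent over $s$. Replacing one factor at a time and using (7),
$$\mathbb E\big|L-\mathbb E[M|\mathcal F_n,Y]\big|\le\sum_s\mathbb E|f_s(y_s)-f_s(y_s')|^3\le C\sqrt\Delta.\tag{9}$$

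Let $d\tilde{\mathbb P}=M\,d\mathbb P$. The law of $(\mathcal F_n,u,u')$ is the same under both measures. Given these variables, the signs are independent under $\tilde{\mathbb P}$, with means $\alpha_s$.

Let $\mathcal G_s$ be generated by $\mathcal F_0$, $Z$, all the pairs $(u_l,u_l')$, and $\sigma_1,\dots,\sigma_{s-1}$. Let $\mathcal G=\mathcal G_{n+1}$, so that $(Z,Y)$ is $\mathcal G$-measurable. A sign with mean $a$ has divergence at most $a^2$ from a fair sign. Pinsker's inequality and the chain rule therefore give
$$\Big(\mathbb E\big|\mathbb E[M|Z,Y]-1\big|\Big)^2\le2D_{\rm KL}\big(\tilde{\mathbb P}|_{\mathcal G}\,\big\|\,\mathbb P|_{\mathcal G}\big)\le2\sum_s\tilde{\mathbb E}\big(\tilde{\mathbb E}[\alpha_s|\mathcal G_s]\big)^2.\tag{10}$$

**Step 5.** We bound each term of (10). All norms in this step refer to $\tilde{\mathbb P}$. Define $\mathcal G_s^-$ like $\mathcal G_s$, but without the pair $(u_s,u_s')$. Given $\mathcal F_n\vee\mathcal G_s^-$, this pair still has law $g(\cdot|\theta_s)^{\otimes2}$.

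Let $\tilde\theta_s=\theta_0$ for $s\le m$. For $s>m$, let $\tilde\theta_s$ be the projection onto $\Theta$ of the mean of $t(u_{s-m}),\dots,t(u_{s-1})$. It is $\mathcal G_s^-$-measurable, and $\|\tilde\theta_s-\theta_s\|_p\le C\sqrt p\,\Delta^{1/4}$ as in Lemma 2(i). Put
$$\bar\xi_s=\tilde{\mathbb E}[\xi_s|\mathcal G_s^-],\qquad\zeta_s(\theta)=\nabla\ell(u_s,\theta)-\nabla\ell(u_s',\theta),\qquad\Lambda_s=\frac{g(u_s|\tilde\theta_s)\,g(u_s'|\tilde\theta_s)}{g(u_s|\theta_s)\,g(u_s'|\theta_s)}.$$
As in (4), $\|\log\Lambda_s\|_p\le Cp\,\Delta^{1/4}$, so $\|\Lambda_s-1\|_8\le C\Delta^{1/4}$. The map $\zeta_s$ is $2K$-Lipschitz.

By (7) and $|a-[a]_1|\le a^2$, we have $\|\alpha_s-\xi_s\cdot\zeta_s(\theta_s)\|_2\le C\Delta$. Since $\|\xi_s-\bar\xi_s\|_4\le C\sqrt\Delta$, Hölder's inequality gives
$$\alpha_s=\bar\xi_s\cdot\zeta_s(\theta_s)+\Lambda_s(\xi_s-\bar\xi_s)\cdot\zeta_s(\tilde\theta_s)+e_s,\qquad\|e_s\|_2\le C\Delta^{3/4}.$$

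The middle term has mean zero given $\mathcal G_s$. To see this, multiply it by a bounded $\mathcal G_s$-measurable variable and integrate out $(u_s,u_s')$ first. The factor $\Lambda_s$ changes their law to $g(\cdot|\tilde\theta_s)^{\otimes2}$. What remains is the inner product of $\xi_s-\bar\xi_s$ with a $\mathcal G_s^-$-measurable vector, which has mean zero.

In the first term, $\zeta_s(\theta_s)$ is centered with covariance at most $2K\mathbf I$ given $\mathcal F_n\vee\mathcal G_s^-$. Therefore
$$\sum_s\tilde{\mathbb E}\big(\tilde{\mathbb E}[\alpha_s|\mathcal G_s]\big)^2\le4K\sum_s\tilde{\mathbb E}|\bar\xi_s|^2+C\sqrt\Delta.\tag{11}$$

**Step 6.** Finally, we show that $\mathcal G$ contains too little information to predict the increments. Let $\mu=(\mu_1,\dots,\mu_{n-1})$. Since $\mathcal G_s^-\subset\mathcal G$, Jensen's inequality and Young's convolution inequality give
$$\sum_s\tilde{\mathbb E}|\bar\xi_s|^2\le C\sum_k\tilde{\mathbb E}\big|\tilde{\mathbb E}[\delta_k|\mathcal G]\big|^2\le C\Delta+C\,\tilde{\mathbb E}\big|\tilde{\mathbb E}[\mu|\mathcal G]\big|^2.\tag{12}$$
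The term $C\Delta$ accounts for the drift and for $\mu_n$.

Iterating Assumption 1(ii) shows that the whole vector $\mu$ is $K\Delta$-sub-Gaussian given $\mathcal F_0$. Let $D$ be the divergence of the law of $\mu$ given $\mathcal G$ from its law given $\mathcal F_0$, under $\tilde{\mathbb P}$. The Donsker–Varadhan inequality gives
$$\lambda\cdot\tilde{\mathbb E}[\mu|\mathcal G]\le D+K\Delta|\lambda|^2/2\qquad\text{for every }\lambda .$$
Optimizing over $\lambda$, averaging, and applying the chain rule,
$$\tilde{\mathbb E}\big|\tilde{\mathbb E}[\mu|\mathcal G]\big|^2\le2K\Delta\,\tilde I(\mu;\mathcal G|\mathcal F_0)\le2K\Delta\big(J+\tilde I(\mathcal F_n;u,u',\sigma\,|\,\mathcal F_0)\big),\tag{13}$$
where $\tilde I$ is mutual information under $\tilde{\mathbb P}$.

The last mutual information is at most the expected divergence of the law of $(u,u',\sigma)$ given $\mathcal F_n$ from any reference law that depends only on $\mathcal F_0$. Take the law that draws the pairs successively from $g(\cdot|\tilde\theta_s)^{\otimes2}$ and then draws fair signs. By Lemma 2(iii) and (7),
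$$\tilde I(\mathcal F_n;u,u',\sigma\,|\,\mathcal F_0)\le\sum_s\big(K\,\mathbb E|\theta_s-\tilde\theta_s|^2+\mathbb E\alpha_s^2\big)\le C\Delta^{-1/2}.$$
By (11)–(13), the right side of (10) is at most $C(\sqrt\Delta+\Delta J)$. Combining this with (3), (8) and (9) proves the theorem. $\blacksquare$

**Remark 4.** Suppose each measurement is used exactly once, with a deterministic delay of at most $\tau\ge3$ steps, and its time stamp is ignored. This rule is $\tau$-balanced, so Theorem 4 also covers out-of-sequence measurements.

## 4 Cumulative Distributed Bayesian Filtering Algorithm

The DBF algorithm takes ratios of consecutive likelihoods and then applies consensus. The following algorithm performs these two operations in the opposite order. Positive constant factors in $\mathcal U$ and $\mathcal T$ are immaterial.

**Algorithm 1** (agent $i$ at time $k$, with $\mathcal U_0^i\equiv1$).

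1. Propagate $\mathcal W_{k-1}^i$ to the prior $\mathcal S_k^i$.
2. Measure $y_k^i$ and form $\mathcal L_k^i$.
3. Receive $\mathcal U_{k-1}^j$ from the current neighbors.
4. Compute
$$\mathcal U_k^i\propto\mathcal L_k^i\prod_j(\mathcal U_{k-1}^j)^{A_k[i,j]},\qquad\mathcal T_k^i\propto\big(\mathcal U_k^i/\mathcal U_{k-1}^i\big)^N.$$
5. Set $\mathcal W_k^i\propto\mathcal T_k^i\mathcal S_k^i$.

From now on, $\Gamma=\max\{2,K,N,d,T,b,1/\gamma\}$.

**Theorem 5.** Let Assumptions 1–3 hold, let $\sqrt\Delta\le n\Delta\le T$, and let all agents run Algorithm 1. For the measure $Q_n$ of any agent and any $\mathcal F_n$-measurable $Z$,
$$\mathbb E\,D_{L_1}(Q_n^Z,P_n^Z)\le\Gamma^c\big(\Delta^{1/4}+\sqrt{\Delta J}\big),$$
with $c$ an absolute constant. In particular, if $I(x_n;\mathcal F_{n-1}|\mathcal F_0)\le K\Delta^{-1/2}$, then
$$\max_i\,\mathbb E\,D_{L_1}(\mathcal W_n^i,\mathcal W_n^C)\le\Gamma^c\Delta^{1/4}.\tag{14}$$
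In that case, every time step $\Delta\le\eta^4\Gamma^{-4c}$ achieves the error $\eta$.

*Proof:* Up to constants, $\log\mathcal U_k^i=\sum_{s\le k}\sum_j\Phi_{k,s}[i,j]\log\mathcal L_s^j$. Hence agent $i$ follows (2) with $w_{k,s}^j=N\Phi_{k,s}[i,j]$. By Lemma 1,
$$|w_{k,s}^j-1|\le2Ne^{-(k-s)/\tau_0}.$$
Since $2N\le\tau_0$, the rule is $\tau_0$-balanced with $\bar w\equiv1$. Apply Theorem 4. $\blacksquare$

The horizon can be made infinite when the *centralized* filter forgets old data. Let $T\ge1$ and $q=\lceil T/\Delta\rceil$, and define
$$\varphi(T)=\sup_{s\ge0,\ n\ge s+q}\mathbb E\,D_{L_1}\big(\mathcal W_n^C,\ \mathbb P(x_n\in\cdot\,|\,y_{s+1},\dots,y_n)\big).$$
At every multiple of $q$, start a new copy of Algorithm 1 from the unconditional law of the state. Keep each copy for $2q$ steps and report the oldest one. Each exchange now carries two functions.

**Corollary 6.** Suppose Assumptions 1–3 and the information bound preceding (14) hold at all times with the same $K$. Then the restarted algorithm satisfies
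$$\sup_{n\Delta\ge\sqrt\Delta}\ \max_i\,\mathbb E\,D_{L_1}(\mathcal W_n^i,\mathcal W_n^C)\le\Gamma^c\Delta^{1/4}+\varphi(T).$$
If $\varphi(T)\le\Delta^{-K}e^{-T/K}$ for all $T\ge1$, then $T=K(K+1)\log(1/\Delta)$ gives the error $O(\Delta^{1/4}\log^c(1/\Delta))$, uniformly in time.

*Proof:* Apply Theorem 5, with horizon $4T$, to the reported copy. If it started at time $s$, the chain rule gives $I(x_n;\mathcal F_{n-1}|\mathcal F_s)\le I(x_n;\mathcal F_{n-1}|\mathcal F_0)$. Either $s=0$ or $n\ge s+q$, so the triangle inequality finishes the proof. $\blacksquare$

### 4.1 Optimality of the Rate

Let $G,G'$ be independent standard Gaussian variables. Consider two Gaussian laws with a common variance whose means differ by $\chi G$ standard deviations. Their expected $L_1$ distance is
$$\psi(\chi)=2\,\mathbb P\big(|G'|\le\chi|G|/2\big)=\frac4\pi\arctan\frac\chi2 .\tag{15}$$
The function $\psi$ is increasing, and concavity gives $\psi(\chi)\ge\chi/2$ for $0\le\chi\le2$.

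With one exchange per sample, an agent cannot use the current measurement of an agent that it does not hear. This alone forces the rate in (14).

**Theorem 7.** Let $N\Delta\le1$, and let $P>0$ solve $P(P+\Delta)=\Delta/N$. Let $x_k$ be a sampled standard Brownian motion with $x_0\sim\mathcal N(0,P)$. Let $y_k^j=x_k+v_k^j$ with independent standard Gaussian noises. If an estimate $\mathcal W$ does not use $y_n^j$ for some $j$, then
$$\mathbb E\,D_{L_1}(\mathcal W,\mathcal W_n^C)\ge\tfrac14(\Delta/N)^{1/4}.$$

*Proof:* Since $1/P=1/(P+\Delta)+N$, the centralized posterior is Gaussian with variance $P$ at all times. Its mean has coefficient $P$ on $y_n^j$.

Replace $v_n^j$ by an independent copy. This leaves $\mathcal W$ and the law of the data unchanged, and moves the centralized mean by $\sqrt{2P}\,G$ standard deviations. By the triangle inequality,
$$2\,\mathbb E\,D_{L_1}(\mathcal W,\mathcal W_n^C)\ge\psi(\sqrt{2P}).$$
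Both $P$ and $\Delta$ are at most $\sqrt{\Delta/N}$, so $2P\ge\sqrt{\Delta/N}$. The claim follows from (15). $\blacksquare$

This model satisfies Assumptions 1 and 2 with $K=N$, and $J=\frac12\log n$ for $Z=x_n$. It therefore belongs to the class covered by (14).

### 4.2 The DBF Algorithm on Switching Networks

The DBF algorithm uses $\mathcal U_1^i=\mathcal L_1^i$ and replaces line 4 by
$$\mathcal U_k^i\propto\frac{\mathcal L_k^i}{\mathcal L_{k-1}^i}\prod_j(\mathcal U_{k-1}^j)^{A_k[i,j]},\qquad\mathcal T_k^i\propto(\mathcal U_k^i)^N.$$
For constant $A_k$, it produces the same posteriors as Algorithm 1. In general, we measure the switching by
$$\kappa_n=\sum_{s=2}^{n-1}\|A_{s+1}-A_s\|,\qquad\nu_n^2=\frac1{n+1}\sum_{s=2}^{n-1}\|A_{s+1}-A_s\|^2.$$

**Theorem 8.** Let Assumption 3 hold, and let all agents run the DBF algorithm.

(a) Under the hypotheses of Theorem 5, its conclusions hold with $\Gamma$ replaced by $\max\{\Gamma,\kappa_n\}$.

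(b) Let $x_k\equiv x_0\sim\mathcal N(0,1)$ and $y_k^j=x_0+v_k^j$, with independent standard Gaussian noises. Then, for every $\Delta$ and $n$,
$$\max_i\,\mathbb E\,D_{L_1}(\mathcal W_n^i,\mathcal W_n^C)\ge\nu_n/16.$$

*Proof:* **Step 1.** We compute the exponents. Let $\mathbf w_{k,s}$ be the matrix whose $i$th row lists the numbers $w_{k,s}^j$ of agent $i$. Unrolling the recursion gives
$$\mathbf w_{k,s}=N\Big(\sum_{r=s}^k\Phi_{r,s}-\sum_{r=s+1}^k\Phi_{r,s+1}\Big).$$
Put $G_s=\sum_{r=s}^n(\Phi_{r,s}-\Pi)$, $G_{n+1}=0$, and $D_s=G_s-G_{s+1}$. Then
$$\mathbf w_{n,s}=\mathbf 1\mathbf 1^T+ND_s .$$
The matrices $G_s$ and $D_s$ have zero row and column sums, and $\|G_s\|\le4\tau_0$ by Lemma 1. From $G_{s-1}=\mathbf I-\Pi+G_sA_s$ we obtain, for $2\le s\le n-1$,
$$D_{s-1}=D_sA_{s+1}-G_s(A_{s+1}-A_s),\qquad G_s(\mathbf I-A_s)=\mathbf I-\Pi-D_{s-1}.\tag{16}$$

**Step 2.** We prove (a). Iterating the first identity in (16) gives, for $s\le n-1$,
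$$D_s=D_{n-1}\Phi_{n,s+1}-\sum_{r=s+1}^{n-1}G_r(A_{r+1}-A_r)\Phi_{r,s+1}.$$
Each $\Phi$ may be replaced by $\Phi-\Pi$, because the matrix to its left annihilates $\mathbf 1$. Both $D_{n-1}=A_n-\Pi$ and $D_n=\mathbf I-\Pi$ have norm at most one. Lemma 1 now gives
$$\sum_s\|D_s\|\le1+4\tau_0+16\tau_0^2\kappa_n,\qquad\|\mathbf w_{k,s}-\mathbf w_{n,s}\|\le8N\tau_0e^{-(k-s)/\tau_0}.$$
With $\bar w_s^j=w_{n,s}^j$, every agent's rule is thus $\tau$-balanced for some $\tau$ polynomial in $\Gamma$ and $\kappa_n$. Apply Theorem 4.

**Step 3.** We prove (b). Suppose $\|D_{s-1}\|\le1/2$. The second identity in (16) shows that $G_s$ is invertible on $\mathbf 1^\perp$, with an inverse of norm at most $4$. The first identity then gives
$$\|A_{s+1}-A_s\|\le4(\|D_{s-1}\|+\|D_s\|).$$
This also holds when $\|D_{s-1}\|>1/2$, because the left side is at most $2$. Hence $(n+1)\nu_n^2\le64\sum_s\|D_s\|^2$.

Every row of $\mathbf w_{n,s}$ sums to $N$. So $\mathcal W_n^i$ and $\mathcal W_n^C$ are Gaussian with the same precision $1+Nn$, and their means differ by $N\sum_{s,j}D_s[i,j]v_s^j/(1+Nn)$. By (15), their expected distance is exactly $\psi(\chi_i)$, where
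$$\chi_i^2=\frac{N^2}{1+Nn}\sum_{s,j}D_s[i,j]^2.\tag{17}$$
The average of $\chi_i^2$ over $i$ is at least $\sum_s\|D_s\|^2/(n+1)\ge\nu_n^2/64$. Some agent therefore has error at least $\psi(\nu_n/8)\ge\nu_n/16$. $\blacksquare$

**Remark 5.** Every nonconstant periodic schedule has $\liminf\nu_n>0$. So does every network satisfying Assumption 3 in which no single graph is strongly connected. In that case each $A_k$ fixes a nonzero vector in $\mathbf 1^\perp$, so $\|A_k^b-\Pi\|=1$. Lemma 1 then forces a jump of size at least $\gamma^2/(2N^2b^2)$ among any $b$ consecutive matrices.

Part (b) does not contradict the theorem of Bandyopadhyay and Chung, whose hypothesis of slowly varying likelihoods excludes these sensors.

## 5 Examples

### 5.1 Benchmark Example

The benchmark target of Bandyopadhyay and Chung (2018) moves in the plane with Brownian velocity. Let $x_0$ be Gaussian, and let each sensor measure a Lipschitz function of position in Gaussian noise. This includes their position and range sensors. Their bearing sensors are singular at the sensor location and are not covered.

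Assumption 1 holds with $\mu_k=0$, since $|\beta_k|$ is at most a constant times the mean speed over the step. The process noise covariance has determinant $\Delta^8/144$, so $J=O(\log(1/\Delta))$ by Remark 3. Thus (14) holds on every network satisfying Assumption 3. It holds even with only one or two range sensors, when the posterior can be ring-shaped or bimodal.

### 5.2 Two Agents with an Intermittent Link

Let $N=2$, and let $A_k$ alternate between $\Pi$ and $\mathbf I$. For $s\le n-2$, we have $D_s=\pm(\mathbf I-\Pi)$. The DBF exponents $\mathbf w_{n,s}$ therefore alternate between
$$\begin{bmatrix}2&0\\0&2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&2\\2&0\end{bmatrix}.$$
Each agent discards half of the measurements and counts the others twice.

For the target of Theorem 8(b), (17) gives $\chi_i\to1$. The expected $L_1$ error of the DBF algorithm tends to $\frac4\pi\arctan\frac12\approx0.59$. Algorithm 1 sends the same number of messages and gives every measurement the exponent one within two steps.

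## 6 Conclusions

For targets of diffusion type and regular sensors, we proved that a LogOP rule recovers the centralized posterior if it quickly counts each measurement once. The individual likelihood estimates need not be accurate. Algorithm 1 has this property with one exchange per sample on every network satisfying Assumption 3. Under a mild information bound, it attains the worst-case optimal rate $\Delta^{1/4}$. The DBF algorithm has the property under bounded switching and loses it under persistent switching.

The exponent $c$ has not been optimized, and messages are assumed to be exact. Jumps in the sensed signal are excluded. The extension to an infinite horizon requires restarts and forgetting in the centralized filter.

## Appendix A. Proof of Lemma 1

We follow the argument of Nedić et al. (2009). Let $H=\Phi_{s+b,s}$, and let $z\perp\mathbf 1$ be a unit vector. Since $H^TH$ is symmetric and stochastic,
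$$1-|Hz|^2=\sum_{i<j}(H^TH)[i,j]\,(z_i-z_j)^2 .$$
The graph of $H$ is connected, and on its edges $(H^TH)[i,j]\ge H[i,i]H[i,j]\ge\gamma^2$. The largest and smallest entries of $z$ differ by at least $N^{-1/2}$, and they are joined by a path with fewer than $N$ edges. By the Cauchy–Schwarz inequality, the sum is at least $\gamma^2/N^2$.

Each $A_k$ has norm at most one. Hence
$$\|\Phi_{k,s}-\Pi\|\le(1-\gamma^2/N^2)^{\lfloor(k-s)/b\rfloor/2}\le2e^{-(k-s)/\tau_0}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

(i) The martingale part of $\theta_k-\theta_l$ is $K|k-l|\Delta$-sub-Gaussian. The drift part has $L_p$ norm at most $K\sqrt p\,|k-l|\Delta$. This gives the first two bounds.

For $s\ge m$, the error $\bar t_s-\theta_s$ is a $K/m$-sub-Gaussian noise average plus an average of differences $\theta_r-\theta_s$ with $|r-s|\le m$. Both have $L_p$ norm at most $C\sqrt p\,\Delta^{1/4}$. Projection onto $\Theta$ does not increase the error. For $s<m$, add $\|\theta_m-\theta_s\|_p$.

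(ii) Young's inequality gives $\sum_s\rho_s^2\le C\sum_k(|\mu_k|^2+\Delta^2|\beta_k|^2)$. Averaging Assumption 1(ii) over a Gaussian test vector gives, for $4\lambda K\Delta\le1$,
$$\mathbb E[e^{\lambda|\mu_k|^2}|\mathcal F_{k-1}]\le(1-2\lambda K\Delta)^{-d/2}\le e^{2d\lambda K\Delta}.$$
By iteration, $\mathbb E\exp(\lambda\sum_k|\mu_k|^2)\le e^{2d\lambda KT}$. By Jensen's inequality and Assumption 1(i),
$$\mathbb E\exp\Big(\lambda\Delta^2\sum_k|\beta_k|^2\Big)\le\max_k\mathbb Ee^{\lambda\Delta T|\beta_k|^2}\le2\qquad\text{for }\lambda\le1/(C\Delta).$$
The Cauchy–Schwarz inequality combines the two bounds.

(iii) The divergence bound follows from Taylor's theorem, because the score is centered. To obtain $\mathcal I=-\mathbb E_\theta\nabla^2\ell$, expand the identity $\mathbb E_\theta\,e^{\ell(y,\theta')-\ell(y,\theta)}=1$ to second order in $\theta'-\theta$. Assumption 2 controls the remainder, and the admissible directions contain an open cone.

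Thus $\|\mathcal I\|\le K$. The bound on third derivatives and Pinsker's inequality give
$$\|\mathcal I(\theta)-\mathcal I(\theta')\|\le K|\theta-\theta'|+K\,D_{L_1}\big(g(\cdot|\theta),g(\cdot|\theta')\big)\le C|\theta-\theta'|.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 3

We use Burkholder's inequality in the form $\|\sum_ke_k\|_p\le p\,(\sum_k\|e_k\|_p^2)^{1/2}$, valid for martingale differences $e_k$ and $p\ge2$.

**Step 1.** We reduce the sum to a weighted integral of $a_s$. Replacing every $\delta$ by $\mu$ changes it by $\mathcal O(n\Delta^{3/2})=\mathcal O(\sqrt\Delta)$. For fixed lags $k-s$ and $l-s$, the terms
$$\mu_k^T\Psi_{s,k,l}(\theta_s)\mu_l-\mathbf 1_{\{k=l\}}\,\Delta\operatorname{tr}\big(\Psi_{s,k,k}(\theta_s)a_k\big)$$
are martingale differences in $k$, each of size $\mathcal O(\Delta e^{-(k-s)/\tau})$. Their sum over $k$ and over all lags is $\mathcal O(\sqrt n\,\Delta)=\mathcal O(\sqrt\Delta)$.

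By Assumption 1(iii), replacing $a_k$ by $a_s$ costs another $\mathcal O(\sqrt\Delta)$. Put $\Psi_s=\sum_{k>s}\Psi_{s,k,k}$, which is bounded by $C$ and is $C$-Lipschitz. Dropping at most $5m$ values of $s$, we find that the sum in the lemma equals
$$\Delta\sum_{s=m}^{n-4m}\operatorname{tr}\big(\Psi_s(\theta_s)a_s\big)+\mathcal O(\sqrt\Delta).\tag{18}$$
An empty sum is zero.

**Step 2.** We estimate $a_s$ from four consecutive windows of data. Define
$$\hat a_s=\frac{(\bar t_{s+4m}-\bar t_{s+m})(\bar t_{s+3m}-\bar t_{s+2m})^T}{m\Delta},\qquad\hat V=\Delta\sum_{s=m}^{n-4m}\operatorname{tr}\big(\Psi_s(\hat\theta_s)\hat a_s\big).$$
The two factors in the numerator are $\sum_k\omega_k\delta_k$ and $\sum_k\omega_k'\delta_k$, each plus a noise term. The weights lie in $[0,1]$ and are supported in $(s,s+4m]$. Moreover, $\omega'$ is supported in $(s+m,s+3m]$, where $\omega_k=1$, and $\sum_k\omega_k'=m$.

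The two noise terms involve disjoint sets of measurements taken after time $s$. They are therefore centered and independent given $\mathcal F_\infty$ and $y_1,\dots,y_s$.

Each factor is $\mathcal O(\Delta^{1/4})$, and its drift part is $\mathcal O(\sqrt\Delta)$. Let $a_s^\circ$ be $\hat a_s$ with the drift parts deleted. Since $m\Delta\ge\sqrt\Delta$,
$$a_s^\circ=\mathcal O(1),\qquad\hat a_s-a_s^\circ=\mathcal O(\Delta^{1/4}).$$

Let $\mathcal H_s$ be generated by $\mathcal F_s$ and $y_1,\dots,y_s$. Given $\mathcal F_s$, these measurements are independent of $\mathcal F_\infty$. Orthogonality of the $\mu_k$ and Assumption 1(iii) give
$$\mathbb E[a_s^\circ|\mathcal H_s]=\frac1m\sum_k\omega_k'\,\mathbb E[a_k|\mathcal F_s]=a_s+\mathcal O(\Delta^{1/4}).$$

**Step 3.** By Step 2, Lemma 2(i) and $\|a_s\|\le K$, the difference between $\hat V$ and (18) is
$$\Delta\sum_{s=m}^{n-4m}\operatorname{tr}\Big(\Psi_s(\hat\theta_s)\big(a_s^\circ-\mathbb E[a_s^\circ|\mathcal H_s]\big)\Big)+\mathcal O(\Delta^{1/4}).$$
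The $s$th summand is $\mathcal O(1)$, is $\mathcal H_{s+4m}$-measurable, and is centered given $\mathcal H_s$. Split the sum into residue classes modulo $4m$. Each class is a sum of at most $n/m$ martingale differences. The first term is therefore $\mathcal O(\Delta m\sqrt{n/m})=\mathcal O(\Delta^{1/4})$. $\blacksquare$
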